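\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{Well Conditioned Knots for Every Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced rank methods for Gaussian process regression condition either on the values of the process at a set of knots or on a set of linear projections. In experiments, knots give far worse conditioned matrices. We determine how much of this difference is unavoidable, with no assumption on the correlation kernel, the design or the dimension. Suppose that the optimal projection has rank $m$ and condition number $\kappa$, and leaves at most a fraction $\epsilon$ of the variance unexplained. We prove that some $O(m)$ knots leave at most a fraction $3\epsilon$ and have condition number at most $\kappa\{(1+\log\kappa)/\epsilon\}^{C}$, for an absolute constant $C$. Earlier bounds for general kernels lose a power of the number of knots. A loss of order $\epsilon^{-2}$ cannot be avoided. When the error must instead be as small as the noise allows, we find the exact worst case order of the best condition number. It is $\kappa^{3}$ in trace norm, $\kappa^{5}$ in Frobenius norm and $\kappa^{2p+1}$ in the Schatten $p$-norm, where $\kappa$ is now the ratio of the leading eigenvalue to the noise variance.\\
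Some Keywords: Condition Number; Gaussian Processes; Knot Selection; Nystr\"om Approximation; Predictive Process; Restricted Invertibility
\end{abstract}

\section{Introduction}

Gaussian processes are a standard prior for an unknown regression function in spatial statistics and machine learning. Consider the model
\begin{equation}
\label{model}
y_i=f(x_i)+\xi_i,\qquad i=1,\ldots,n,
\end{equation}
where the $\xi_i$ are independent $N(0,\sigma^2)$ errors and $f$ is a centred Gaussian process of constant variance, which we scale to one. The covariance matrix $K$ of $f(X)=\{f(x_1),\ldots,f(x_n)\}^T$ is then a correlation matrix. We assume nothing else about it.

For large $n$, the matrix $K$ is costly to factorize and often nearly singular. The predictive process \citep{BG08} replaces $f$ by its conditional expectation given its values at a few knots. \citet{BDT11} proposed conditioning on linear projections $\Phi f(X)$ instead. One of their main arguments was numerical stability. In their first table, at rank $100$, the condition number is about $21$ for the projection, $1.8\times10^{3}$ for pivoted knots and $1.4\times10^{6}$ for random knots. Such comparisons leave open whether the fault lies with knots themselves or with the rules used to choose them.

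If only accuracy matters, knots are known to be competitive. A constant multiple of the rank is enough to come within a constant factor of the best projection in average kriging variance \citep{GS12} and in maximal kriging variance \citep{NU26}. \citet{BRW20} give consequences for variational posteriors. If only conditioning matters, the restricted invertibility theorem provides a large, well conditioned principal submatrix \citep{BT87,SS12,Y14}. That theorem counts the selected points. Unless the spectrum is nearly flat, it does not ensure that they explain much of the variance.

Less is known about meeting both requirements with one set. \citet{S95} showed that they conflict: a small kriging variance at a point forces a small eigenvalue once that point is made a knot. For kernels of finite smoothness in fixed dimension, evenly spread points balance the two \citep{W05}. \citet{T24} bound the condition number through the separation of the knots, under assumptions on the decay of the kernel and with constants that depend on the dimension. For a general kernel, the guarantees that we know of come from maximizing a determinant \citep{GTZ97,GM04}, and they lose a power of the number of knots or of $n$. A separate line of work seeks stable implementations in the presence of an ill conditioned knot matrix; see \citet{F09} and the survey of \citet{EKN26}.

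In this article we give bounds that hold for every correlation matrix and do not grow with the number of knots or of observations. Theorem \ref{th1} shows that, for any fixed fraction of explained variance, knots can match the condition number of the optimal projection up to a power of its logarithm. Theorems \ref{th2} and \ref{th3} treat the more demanding accuracy needed to keep the Bayes risk within a constant factor of its minimum. There projections have a real advantage, and in the worst case knots cube the condition number.

\section{Knots and Projections}

\subsection{The two approximations}

Let $\lambda_1\geq\cdots\geq\lambda_n\geq0$ be the eigenvalues of $K$, which sum to $n$. For $S\subset\{1,\ldots,n\}$, let $K_S$ be the corresponding principal submatrix. The predictive process with knots $S$ has covariance
\[
Q_S=K_{\cdot,S}K_S^{-1}K_{S,\cdot},
\]
and the diagonal of $K-Q_S$ holds the kriging variances. We measure stability by $\cond(K_S)=\lambda_{\max}(K_S)/\lambda_{\min}(K_S)$. If $K_S$ is singular, we use its pseudoinverse and set $\cond(K_S)=\infty$. An empty matrix has determinant one and condition number one, and satisfies every eigenvalue bound.

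The projection method inverts $\Phi K\Phi^T$ in place of $K_S$. At rank $m$ its error is smallest when the rows of $\Phi$ are the leading $m$ eigenvectors, and the algorithms of \citet{BDT11} aim at this choice. We call it the optimal projection. Its error in trace is $\sum_{j>m}\lambda_j$ and its condition number is $\kappa_m=\lambda_1/\lambda_m$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{(p)}$ for the $\ell_p$ norm of the singular values. Thus $p=1,2,\infty$ give the trace, Frobenius and spectral norms. The symbol $\preceq$ denotes the positive semidefinite order. All proofs are in the Appendix.

\subsection{Conditioning at a given fraction of the variance}

\begin{theorem}
\label{th1}
There is an absolute constant $C$ with the following property. Let $K$ be a correlation matrix of order $n$, let $0<\epsilon\leq1/2$, and suppose that $\lambda_m>0$ and $\sum_{j>m}\lambda_j\leq\epsilon n$. Put $L=1+\log\min(m,\kappa_m)$. Then there is a set $S$ of at most $Cm$ knots such that
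\[
\tr(K-Q_S)\leq3\epsilon n,\qquad
\lambda_{\min}(K_S)\geq(\epsilon/L)^{C},\qquad
\cond(K_S)\leq\kappa_m(L/\epsilon)^{C}.
\]
\end{theorem}

\subsection{Properties of the bound}

\par{(1) Comparison with maximal volume:} Suppose that $S$ maximizes $\epsilon^{-|S|}\det K_S$. Every kriging variance is then at most $\epsilon$ and every diagonal element of $K_S^{-1}$ is at most $1/\epsilon$. This gives $\lambda_{\min}(K_S)\geq\epsilon/|S|$. For fixed $\epsilon$, Theorem \ref{th1} replaces the number of knots in this bound by a power of its logarithm.

\par{(2) Relationship with the uncertainty principle:} The inequality of \citet{S95} is $\lambda_{\min}(K_{S\cup\{i\}})\leq(K-Q_S)_{ii}$. Theorem \ref{th1} is a partial converse, valid for all kernels. An average kriging variance of order $\epsilon$ never forces the smallest eigenvalue below a fixed power of $\epsilon/L$.

\par{(3) Dependence on the accuracy:} Theorem \ref{th3} shows that a factor of order $\epsilon^{-2}$ is needed in the condition number, however large $\kappa_m$ is. Our proof gives a very large value of $C$, which we have not tried to reduce.

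\section{Matrix Approximations \& Knot Construction}

\subsection{Reduction to a set of candidates}

Write $K_{ij}=a_i^Ta_j$ for unit vectors $a_i$. For any family of vectors $a_i$, let $X_S$ be the matrix with columns $a_i$, $i\in S$, and let $G_S=X_S^TX_S$ be their Gram matrix. Let $P_S$ be the projection onto the orthogonal complement of their span. Then $K-Q_S$ is the Gram matrix of the vectors $P_Sa_i$.

A \emph{weighted system with parameters} $(N,\mu)$, where $N\mu\geq1$, consists of at most $N$ vectors $a_i$ of norm at most one, together with weights $\pi_i\geq0$, such that
\[
\sum_i\pi_i\leq1,\qquad \Sigma=\sum_i\pi_ia_ia_i^T\preceq\mu I.
\]
The weighted kriging variance left by $S$ is $\tr(P_S\Sigma)$. Define the effective dimension $d(s)=\sum_j\lambda_j/(\lambda_j+s)$. For $0<s\leq\lambda_1$,
\begin{equation}
\label{dim}
\frac{n}{2\lambda_1}\leq d(s)\leq\frac ns,\qquad
\sum_j\min(\lambda_j,s)^p\leq2s^pd(s)\quad(p\geq1).
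\end{equation}

The first lemma controls the number of knots and the largest eigenvalue. It uses known sparsification theorems and repeated halving, as in \citet{NOU16} and \citet{DKU23}.

\begin{lemma}
\label{cand}
There is an absolute constant $C_1\geq1$ with the following property. For $0<s\leq\lambda_1$ there are a set $T$ with $\|K_T\|\leq C_1\lambda_1/s$ and weights that make $(a_i)_{i\in T}$ a weighted system with $N=C_1d(s)$ and $\mu=2\lambda_1/(C_1n)$. For all $S\subset T$ and $1\leq p<\infty$,
\begin{equation}
\label{transfer}
\|K-Q_S\|_{(p)}\leq\Big\{\sum_j\min(\lambda_j,s)^p\Big\}^{1/p}
+\big\{2C_1n\lambda_1^{p-1}\tr(P_S\Sigma)\big\}^{1/p}.
\end{equation}
\end{lemma}

It remains to make $\tr(P_S\Sigma)$ small while keeping $\lambda_{\min}(G_S)$ large.

\subsection{Selection at a single scale}

Fix a floor $\ell>0$ for the smallest eigenvalue, and call $S$ admissible if $G_S-\ell I$ is positive definite. For such $S$, put
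\begin{align*}
Z_S&=I-X_S(G_S-\ell I)^{-1}X_S^T,\\
F(S)&=\log\det(G_S-\ell I)-|S|\log v+\tr(\Sigma Z_S)/(2\mu),
\end{align*}
where $v=(\ell N\mu)^{1/2}/2$. The first two terms form a volume criterion. The third is a version of the barrier function of \citet{SS12}. It favours deleting knots that carry large interpolation weights.

\begin{algorithm}
\caption{Knot selection with a floor on the smallest eigenvalue}
\label{alg}
\textit{The input is a weighted system and a floor $\ell>0$.}\\
1. Set $S=\emptyset$. If $\ell N\mu>1$, go to step 3.\\
2. While adding or deleting one index gives an admissible set and raises $F$ by more than one, make such a change.\\
3. Output $S$.
\end{algorithm}

\begin{lemma}
\label{single}
The output of Algorithm \ref{alg} satisfies $\lambda_{\min}(G_S)>\ell$ and $\tr(P_S\Sigma)\leq18(\ell N\mu)^{1/2}$. If step 2 is reached, it makes at most $N\log(1/v)$ changes.
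\end{lemma}

\subsection{Selection at all scales}

The factor $N\mu$ in Lemma \ref{single} is large when the eigenvalues of $\Sigma$ span many scales. The difficulty is the following. To stabilize the many knots that serve a fine scale, we must delete a small fraction of them. That fraction can outnumber all the knots needed at a coarse scale, and its loss may leave a leading direction unexplained.

We therefore ask for accuracy on every member of a nested family of samples, allowing a number of exceptional directions proportional to the size of each. Put $\beta=10401$.

\begin{lemma}
\label{nested}
Let $\Lambda\geq2600$, $J\geq2$ and $N_0\geq1$ be integers, and put $N_j=N_0\Lambda^j$. Let $a_1,\ldots,a_{N_J}$ have norm at most one. There is a set $S$ with $\lambda_{\min}(G_S)\geq\Lambda^{-312}/J$ such that, for every $j=2,\ldots,J$, the matrix $\sum_{i\leq N_j}P_Sa_ia_i^TP_S$ has at most $\beta N_{j-2}$ eigenvalues that are at least $1/\Lambda$.
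\end{lemma}

This is the main step. The proof assigns each knot to one of the samples and maximizes a weighted sum of log determinants. A single knot weighs more when it belongs to a smaller sample, but the largest possible total weight is greater for a larger sample. A missing batch of knots can then always be inserted at a profit. We pay for it by deleting a comparable number of knots at the next finer scale and all knots at much coarser scales. Applying Lemma \ref{nested} to a random sample gives the following.

\begin{lemma}
\label{multi}
There is an absolute constant $C_2$ such that, for $0<\eta\leq1/2$, every weighted system has a subset $S$ with
\[
\tr(P_S\Sigma)\leq\eta,\qquad
\lambda_{\min}(G_S)\geq\{\eta/\log(e+N\mu)\}^{C_2}.
\]
\end{lemma}

\section{Accuracy at the Noise Level and Examples}

\subsection{Conditioning numbers at the noise level}

Suppose that $\sigma^2\leq\lambda_1$, and put $d=d(\sigma^2)$ and $\kappa=\lambda_1/\sigma^2$. In regression it is natural to keep the eigenvectors whose eigenvalues are at least $\sigma^2$. This projection has rank at most $2d$ and condition number at most $\kappa$. By \eqref{dim}, its error in $\|\cdot\|_{(p)}$ is at most $\sigma^2(2d)^{1/p}$. Knots attain the same rank and error bounds, up to constants, at a polynomial cost in conditioning.

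\begin{theorem}
\label{th2}
There is an absolute constant $C$ such that, for every correlation matrix, every $0<\sigma^2\leq\lambda_1$ and every $1\leq p<\infty$, some set $S$ of at most $Cd$ knots satisfies
\[
\|K-Q_S\|_{(p)}\leq C\sigma^2d^{1/p},\qquad \cond(K_S)\leq C\kappa^{2p+1}.
\]
\end{theorem}

\subsection{Examples that attain the bounds}

The next theorem applies to every subset of the design, whatever its size. In each example the competing projection has no error at all.

\begin{theorem}
\label{th3}
Let $b\geq12$ be an integer.

(a) For $0<\epsilon<1/54$ there is a correlation matrix of some rank $m$, with $b\leq\kappa_m\leq4b$, such that $\tr(K-Q_S)\leq3\epsilon n$ implies $\cond(K_S)\geq\kappa_m/(216\epsilon)^2$.

(b) For $\gamma\geq1$ and $1\leq p<\infty$ there are a correlation matrix and a value $\sigma^2$ below all its positive eigenvalues, with $6\gamma b\leq\kappa\leq72\gamma b$, such that
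\[
\|K-Q_S\|_{(p)}\leq\gamma\sigma^2d^{1/p}
\quad\text{implies}\quad
\cond(K_S)\geq\frac14\Big(\frac{\kappa}{72\gamma}\Big)^{2p+1}.
\]

(c) With $\kappa$ in the same range, the matrix can be chosen so that $\|K-Q_S\|\leq\gamma\sigma^2$ forces $\cond(K_S)$ above any prescribed number.
\end{theorem}

The exponent $2p+1$ is therefore exact. In the Frobenius norm, which \citet{BDT11} use for their target errors, it equals five. In the spectral norm no bound in terms of $\kappa$ alone exists.

\subsection{Bayes risk}

The case $p=1$ has a direct statistical meaning. Under \eqref{model}, define the risk of an estimator $\hat f$ as $E\|\hat f-f(X)\|^2$. Its minimum is $\sigma^2d$, attained by the exact posterior mean. Let $Y=(y_1,\ldots,y_n)^T$.

\begin{corollary}
\label{risk}
For an absolute constant $C$, there are always at most $Cd$ knots with $\cond(K_S)\leq C\kappa^3$ for which the fit $Q_S(Q_S+\sigma^2I)^{-1}Y$ has risk at most $C\sigma^2d$. Conversely, take the example of Theorem \ref{th3}(b) with $p=1$. If any estimator with values in the column space of $K_{\cdot,S}$ has risk at most $\gamma\sigma^2d$, then $\cond(K_S)\geq\{\kappa/(72\gamma)\}^3/4$.
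\end{corollary}

\section{Concluding Remarks}

The advantage of projections in conditioning depends on the accuracy required. At a fixed fraction of explained variance it is at most polylogarithmic, for every kernel and design. At the accuracy needed for near optimal risk, knots may need the cube of the condition number, and never more.

Theorems \ref{th1} and \ref{th2} are existence results. Algorithm \ref{alg} is explicit, but Lemma \ref{cand} uses a nonconstructive choice of signs. We do not know the best exponent in Theorem \ref{th1}, or whether its logarithm can be removed. The lower bounds concern the unmodified knot matrix of a general kernel. They do not cover added jitter or the diagonal correction of \citet{FB09}, and particular kernels may allow smaller exponents.

\section*{Appendix}

\subsection*{Results used}

We use three published theorems, in the following forms.

(F1) \citep{SS12}. Let $\Pi$ be an orthogonal projection matrix of order $u$ and rank $r$, and let $1\leq q<r$. Some principal submatrix of order $q$ has smallest eigenvalue at least $\{1-(q/r)^{1/2}\}^2r/u$.

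(F2) (\citealp{KLS20}, extending \citealp{MSS15}). For any finite family of vectors $u_i$ there are signs such that $\|\sum_i\pm u_iu_i^T\|\leq4\,\big\|\sum_i\|u_i\|^2u_iu_i^T\big\|^{1/2}$.

(F3) (\citealp{CNW16}, extending \citealp{BSS12}). Let $U=\sum_iu_iu_i^T\preceq I$ have trace at most $r$, where $r\geq1$, and let $0<\delta<1$. There are weights $w_i\geq0$, of which $O(r/\delta^2)$ are nonzero, with $\|\sum_iw_iu_iu_i^T-U\|\leq\delta$.

We also need a consequence of (F1).

(F4) Let $M$ be positive semidefinite of order at most $N$, with at most $h$ eigenvalues below $t$, where $h\geq1$ is an integer. Then we can delete at most $2h$ indices and leave a principal submatrix with smallest eigenvalue at least $th^2/(4N^2)$.

To see this, let $u$ be the order of $M$. If $u\leq2h$, delete everything. Otherwise $M\succeq t\Pi$ for a projection $\Pi$ of rank $r=u-h$. Apply (F1) with $q=r-h$, and note that $1-(q/r)^{1/2}\geq h/(2r)$.

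\subsection*{Proof of Lemma \ref{cand}}

Let $A=\sum_ia_ia_i^T$, whose nonzero eigenvalues are those of $K$. Put $u_i=(A+sI)^{-1/2}a_i$. Then $\|u_i\|^2\leq1/s$, and $U_0=\sum_iu_iu_i^T\preceq I$ has trace $d(s)$. Let $R$ be the largest nonnegative integer with $2^R\leq s/3000$, or zero if there is none. In both cases $2^R>s/6000$.

We construct sets $\{1,\ldots,n\}=T_0\supset\cdots\supset T_R$, and write $U_r=2^r\sum_{i\in T_r}u_iu_i^T$. Suppose that $\|U_r\|\leq2$. Apply (F2) to the vectors $2^{r/2}u_i$, $i\in T_r$, and let $T_{r+1}$ be the sign class with the smaller value of $\sum\|u_i\|^2$. Then
\[
\tr U_{r+1}\leq\tr U_r,\qquad \|U_{r+1}-U_r\|\leq4(2^{r+1}/s)^{1/2}.
\]
These bounds sum to at most $4\cdot3000^{-1/2}/(1-2^{-1/2})<1/4$. Hence the condition $\|U_r\|\leq2$ persists, and $\|U_R-U_0\|\leq1/4$. It follows that
\[
2^R\|K_{T_R}\|\leq\lambda_1+(\lambda_1+s)/4\leq3\lambda_1/2.
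\]

Now apply (F3) to $U_R/2$ with $\delta=1/8$, noting that $d(s)\geq1/2$. We obtain $T\subset T_R$ with $|T|=O\{d(s)\}$ and a matrix $A_w=\sum_{i\in T}w_ia_ia_i^T$ such that
\begin{equation}
\label{sandwich}
-(A+sI)/2\preceq A_w-A\preceq(A+sI)/2.
\end{equation}
Thus $\|A_w\|\leq2\lambda_1$ and $\|K_T\|\leq9000\lambda_1/s$. Taking the trace of the upper bound over the range of $A_w$ gives $\sum_iw_i\leq3n/2+s|T|/2$, which is $O(n)$ by \eqref{dim}. For a large absolute $C_1$, the weights $\pi_i=w_i/(C_1n)$ therefore give the stated system. The condition $N\mu\geq1$ follows from \eqref{dim}.

For $S\subset T$, let $r_j$ be the $j$th largest eigenvalue of $P_SAP_S$. The nonzero $r_j$ are the nonzero eigenvalues of $K-Q_S$, and $r_j\leq\lambda_j$. By \eqref{sandwich}, $P_SAP_S\preceq2P_SA_wP_S+sI$. Hence the numbers $e_j=\max(r_j-s,0)$ satisfy $e_j\leq\lambda_1$ and $\sum_je_j\leq2\tr(P_SA_w)$. Since $r_j\leq\min(\lambda_j,s)+e_j$, Minkowski's inequality gives \eqref{transfer}. \qed

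\subsection*{Proof of Lemma \ref{single}}

If $\ell N\mu>1$, the claim follows from $\tr\Sigma\leq1$. Otherwise $v\leq1/2$. Since $\det(G_S-\ell I)\leq1$ and $Z_S\preceq I$, we have $F(S)\leq F(\emptyset)+N\log(1/v)$. This bounds the number of changes.

Let $S$ be the output. Put $H=(G_S-\ell I)^{-1}$ and $Z=Z_S$, and for every index $j$ put
\[
c_j=HX_S^Ta_j,\qquad D_j=a_j^TZa_j-\ell.
\]
We have $Za_j=a_j-X_Sc_j$ and $HG_SH=H+\ell H^2$. Therefore
\begin{equation}
\label{ident}
\|P_Sa_j\|^2\leq\|Za_j\|^2=D_j+\ell+\ell\|c_j\|^2.
\end{equation}

First consider additions. If $j\in S$, then $D_j<0$, because $X_S^TZX_S=-\ell G_SH$. If $D_j>0$, then $S\cup\{j\}$ is admissible. By block inversion, adding $j$ multiplies the determinant by $D_j$ and subtracts $Za_ja_j^TZ/D_j$ from $Z$. The stopping rule and $\Sigma\preceq\mu I$ then give
\[
\log(D_j/v)\leq1+\|Za_j\|^2/(2D_j).
\]
So for every $j$, either $D_j\leq\|Za_j\|^2/2$ or $D_j\leq e^2v$. With \eqref{ident}, this yields
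\begin{equation}
\label{add}
\|Za_j\|^2\leq2e^2v+2\ell+2\ell\|c_j\|^2.
\end{equation}

Next consider deletions, which always preserve admissibility. For $i\in S$, let $u_i$ be the corresponding column of $X_SH$. Deleting $i$ multiplies the determinant by $H_{ii}$ and adds $u_iu_i^T/H_{ii}$ to $Z$. The stopping rule gives
\[
u_i^T\Sigma u_i\leq2\mu H_{ii}\{1-\log(vH_{ii})\}\leq2\mu/v,
\]
because $t(1-\log t)\leq1$ for $t>0$. The $i$th element of $c_j$ is $u_i^Ta_j$, so
\[
\sum_j\pi_j\|c_j\|^2=\sum_{i\in S}u_i^T\Sigma u_i\leq2N\mu/v.
\]
Summing \eqref{add} with weights $\pi_j$ gives $\tr(P_S\Sigma)\leq(e^2+8)(\ell N\mu)^{1/2}+2\ell$. The result follows from $\ell\leq\ell N\mu\leq(\ell N\mu)^{1/2}$. \qed

\subsection*{Proof of Lemma \ref{nested}}

The Gram matrix of a family \emph{modulo} a subspace means the Gram matrix of its projections onto the orthogonal complement. It decreases in the order $\preceq$ as the subspace grows, and the rank of the decrease is at most the added dimension. All such matrices here have diagonal elements at most one, and hence determinant at most one. In this proof, put
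\[
I_j=\{1,\ldots,N_j\},\qquad v=\Lambda^{-300},\qquad V=\log(1/v),\qquad \ell=v\Lambda^{-12}.
\]

\emph{Step 1: the extremal configuration.} A configuration is a list of sets $S_i\subset I_i$, $i=2,\ldots,J$, which we call classes. Let $E_i$ be the span of the vectors indexed by $I_{i-2}$ and by all classes other than $S_i$. Let $M_i$ be the Gram matrix of class $i$ modulo $E_i$. Call the configuration feasible if $M_i\succeq\ell I$ for all $i$. The empty configuration is feasible. Choose a feasible configuration that maximizes
\[
\Psi=\sum_{i=2}^J24^{-i}\psi_i,\qquad \psi_i=\log\det M_i+|S_i|V,
\]
and let $S$ be the union of its classes, which are necessarily disjoint.

For $z=\sum_iX_{S_i}c_i$, projection onto the complement of $E_i$ gives $\|z\|^2\geq\ell\|c_i\|^2$. Summing over $i$ gives $\lambda_{\min}(G_S)\geq\ell/J$, as required.

We record two facts about deletions. Deleting an index from one class cannot decrease the matrix of any other class. It replaces the matrix of its own class by a principal submatrix, and lowers the corresponding $\psi_i$ by at most $V$. More precisely, deleting $a$ from $S_i$ changes $\psi_i$ by $\log\{v(M_i^{-1})_{aa}\}$. Deletions preserve feasibility, so maximality gives $(M_i^{-1})_{aa}\leq1/v$, and therefore
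\begin{equation}
\label{invtrace}
\tr M_i^{-1}\leq N_i/v.
\end{equation}

\emph{Step 2: a missing batch.} Fix $j$, and put $h=N_{j-2}$ and $q=2600h$. Let $E$ be the span of the vectors indexed by $S\cup I_{j-2}$, and let $W$ be the Gram matrix of $(a_i)_{i\in I_j}$ modulo $E$. We claim that $W$ has fewer than $4q$ eigenvalues that are at least $1/\Lambda$. This proves the lemma, since replacing $E$ by the span of the vectors in $S$ changes $W$ by a matrix of rank at most $h$, and $4q+h=\beta h$.

Suppose that the claim fails. Then $W\succeq\Pi/\Lambda$ for a projection $\Pi$ of rank $4q$. By (F1), there is a set $B\subset I_j$ of size $q$ with
\begin{equation}
\label{batch}
W_B\succeq\frac{q}{\Lambda N_j}I\succeq\Lambda^{-3}I.
\end{equation}
In particular, $B$ is disjoint from $S$.

We modify the configuration in three stages. First, empty every class $i\leq j-2$. Second, add $B$ to class $j$. Third, prune classes $j-1$, $j$ and $j+1$ as described below, ignoring any of these that lies outside $2,\ldots,J$. We will show that the result is feasible and has a larger value of $\Psi$.

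For $i\geq j+2$ we have $B\subset I_{i-2}$, so none of the three stages can decrease $M_i$. Pruning one class cannot decrease the matrices of the others. We may therefore analyse each pruning separately, starting from the configuration after the second stage.

Put $t=v\Lambda^{-3}$. By \eqref{invtrace}, each of $M_{j-1}$, $M_j$ and $M_{j+1}$ has at most $h$ eigenvalues below $t$. The first stage cannot decrease these matrices, so this remains true after it. From now on, $E_i$ and $M_i$ refer to the configuration after the first stage.

\emph{Step 3: classes $j-1$ and $j$.} Let $i\in\{j-1,j\}$, and let $\Gamma$ be the Gram matrix of $S_i\cup B$ modulo $E_i$. The subspace $E$ contains both $E_i$ and the vectors of class $i$. By \eqref{batch}, the Schur complement of $M_i$ in $\Gamma$ is at least $\Lambda^{-3}I$. Hence $\Gamma$ is positive definite and
\begin{equation}
\label{det}
\log\det\Gamma\geq\log\det M_i-qV/100.
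\end{equation}

We next count the small eigenvalues of $\Gamma$. There is a subspace of codimension at most $h$ on which $c^TM_ic\geq t\|c\|^2$. Since $\tr G_B\leq q\leq\Lambda h$, there is also a subspace of codimension at most $h$ on which $\|X_B\alpha\|^2\leq\Lambda\|\alpha\|^2$. Take $c$ and $\alpha$ in these subspaces, and let $z$ be the projection of $X_{S_i}c+X_B\alpha$ onto the complement of $E_i$. By \eqref{batch} and the triangle inequality,
\[
\|\alpha\|\leq\Lambda^{3/2}\|z\|,\qquad
t^{1/2}\|c\|\leq\|z\|+\|X_B\alpha\|\leq2\Lambda^2\|z\|.
\]
Thus $\|c\|^2+\|\alpha\|^2\leq\Lambda^5\|z\|^2/t$. It follows that $\Gamma$ has at most $2h$ eigenvalues below $v\Lambda^{-8}$.

For $i=j$, the matrix of the class after the second stage is $\Gamma$ itself. For $i=j-1$, it is the Schur complement of the $B$ block in $\Gamma$. Its inverse is a principal submatrix of $\Gamma^{-1}$, so it too has at most $2h$ eigenvalues below $v\Lambda^{-8}$. Its determinant is at least $\det\Gamma$.

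In both cases the order is at most $N_j=\Lambda^2h$. By (F4), deleting at most $4h$ indices leaves smallest eigenvalue at least $v\Lambda^{-12}=\ell$. By \eqref{det}, the total changes satisfy
\begin{equation}
\label{near}
\Delta\psi_j\geq(0.99q-4h)V,\qquad
\Delta\psi_{j-1}\geq-(0.01q+4h)V.
\end{equation}

\emph{Step 4: class $j+1$.} The second stage subtracts from $M_{j+1}$ a positive semidefinite matrix of rank at most $q$. The result has at most $h+q\leq2q$ eigenvalues below $t$, and its order is at most $N_{j+1}\leq\Lambda^3q$. By (F4), deleting at most $4q$ indices leaves a matrix $M''\succeq t\Lambda^{-6}I\succeq\ell I$.

Let $M'$ be the principal submatrix of $M_{j+1}$ on the same indices as $M''$. Let $u$ be its order, and put $q'=\min(q,u)$. The difference $M'-M''$ has rank at most $q'$. So for $r\leq u-q'$, the $r$th largest eigenvalue of $M''$ is at least the $(r+q')$th largest of $M'$. The remaining $q'$ eigenvalues of $M''$ are at least $\ell$. Since $\tr M'\leq u$, the product of the $q'$ largest eigenvalues of $M'$ is at most $(u/q')^{q'}\leq\Lambda^{3q}$. Hence
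\[
\log\det M''\geq\log\det M'-q\log(\Lambda^3/\ell)\geq\log\det M'-2qV,
\]
and this also holds when $u=0$. Passing from $M_{j+1}$ to $M'$ lowers $\psi_{j+1}$ by at most $4qV$. Therefore
\begin{equation}
\label{fine}
\Delta\psi_{j+1}\geq-6qV.
\end{equation}

\emph{Step 5: the balance.} The new configuration is feasible. Each emptied class had $\psi_i\leq N_iV$, so
\[
\sum_{i\leq j-2}24^{j-i}\Delta\psi_i\geq-24^2hV\sum_{r\geq0}(24/\Lambda)^r\geq-1152hV.
\]
Combining this with \eqref{near} and \eqref{fine},
\[
\frac{24^j\Delta\Psi}{V}\geq(0.99q-4h)-24(0.01q+4h)-\frac q4-1152h
=\frac q2-1252h>0.
\]
This contradicts maximality and proves the claim. \qed

\subsection*{Proof of Lemma \ref{multi}}

We may assume that $\mu\leq\eta/(2\beta)$. Indeed, take $r$ copies of the system in mutually orthogonal spaces and divide the weights by $r$. The new parameters $(rN,\mu/r)$ have the same product. The weighted kriging variance of the new system is the average of those of the copies. A suitable subset of the new system therefore restricts to a suitable subset of one copy.

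Put
\[
N_0=\Big\lfloor\frac{\eta}{2\beta\mu}\Big\rfloor,\qquad
J=2+\lceil\log(e+N\mu)\rceil,\qquad
\Lambda=\lceil16\beta J^2/\eta^2\rceil,
\]
and $N_j=N_0\Lambda^j$. We have $\beta N_0\geq\eta/(4\mu)$, $\Lambda\geq4/\eta$ and $\Lambda^{J-2}\geq N\mu$. Hence $\beta N_{J-1}\geq N$, which bounds the rank of $\Sigma$.

Draw $z_1,\ldots,z_{N_J}$ independently, each equal to $a_i$ with probability $\pi_i$ and to zero otherwise. The matrices $\Sigma_j=N_j^{-1}\sum_{i\leq N_j}z_iz_i^T$ satisfy $E\|\Sigma_j-\Sigma\|_{(2)}^2\leq1/N_j$. We can therefore fix a sample for which
\begin{equation}
\label{sample}
\sum_{j=2}^JN_j^{1/2}\|\Sigma_j-\Sigma\|_{(2)}\leq J.
\end{equation}
Apply Lemma \ref{nested} to this sample. The selected vectors are linearly independent, so they correspond to a set $S$ of distinct members of the system. We have $\lambda_{\min}(G_S)\geq\Lambda^{-313}$. This is of the stated form, because $\log(e+N\mu)/\eta\geq2$.

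Let $\rho_1\geq\rho_2\geq\cdots$ be the eigenvalues of $P_S\Sigma P_S$, padded with zeros. The first $\beta N_0$ of them sum to at most $\beta N_0\mu\leq\eta/2$.

For $2\leq j\leq J$, consider the indices $\beta N_{j-2}<i\leq\beta N_{j-1}$. There are at most $\beta N_j/\Lambda$ of them. By Lemma \ref{nested}, the corresponding eigenvalues of $P_S\Sigma_jP_S$ are below $1/(\Lambda N_j)$. The Hoffman--Wielandt and Cauchy--Schwarz inequalities give
\[
\sum_{\beta N_{j-2}<i\leq\beta N_{j-1}}\rho_i
\leq\frac{\beta}{\Lambda^2}+\Big(\frac{\beta N_j}{\Lambda}\Big)^{1/2}\|\Sigma_j-\Sigma\|_{(2)}.
\]
Summing over $j$ and using \eqref{sample},
\[
\tr(P_S\Sigma)\leq\eta/2+J\beta/\Lambda^2+J(\beta/\Lambda)^{1/2}\leq\eta.
\]
This completes the proof. \qed

\subsection*{Proof of Theorem \ref{th1}}

Put $s=\epsilon n/m$. Since $m\lambda_1\geq(1-\epsilon)n$, we have $s\leq\lambda_1$. Also $d(s)\leq2m$ and $\sum_j\min(\lambda_j,s)\leq2\epsilon n$. The inequalities $\lambda_1\leq n$ and $m\lambda_m\leq n$ give $m\lambda_1/n\leq\min(m,\kappa_m)$. The system of Lemma \ref{cand} therefore has
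\[
|T|\leq2C_1m,\qquad \|K_T\|\leq C_1\kappa_m/\epsilon,\qquad N\mu\leq4\min(m,\kappa_m).
\]
In particular, $\log(e+N\mu)\leq2L$.

Apply Lemma \ref{multi} with $\eta=\epsilon/(2C_1)$. The resulting set $S\subset T$ has $\lambda_{\min}(K_S)\geq\{\epsilon/(4C_1L)\}^{C_2}$ and $\lambda_{\max}(K_S)\leq C_1\kappa_m/\epsilon$. By \eqref{transfer} with $p=1$, it has $\tr(K-Q_S)\leq3\epsilon n$. Since $L/\epsilon\geq2$, the constant factors can be absorbed into the exponent. \qed

\subsection*{Proof of Theorem \ref{th2}}

Apply Lemma \ref{cand} with $s=\sigma^2$, and then Lemma \ref{single} with $\ell=\kappa^{-2p}$. This gives $|S|\leq C_1d$ and $\cond(K_S)\leq C_1\kappa^{2p+1}$. Since $N\mu=2d\lambda_1/n\geq1$,
\[
\tr(P_S\Sigma)\leq18\ell^{1/2}N\mu=36\kappa^{-p}d\lambda_1/n.
\]
By \eqref{dim} and \eqref{transfer},
\[
\|K-Q_S\|_{(p)}\leq\{2^{1/p}+(72C_1)^{1/p}\}\sigma^2d^{1/p}\leq(2+72C_1)\sigma^2d^{1/p},
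\]
as required. \qed

\subsection*{Proof of Theorem \ref{th3}}

\emph{A frame with no large stable subset.} Fix $0<\delta<1$. We claim that for all large $r$ there are $2r$ unit vectors $z_i\in\mathbb R^r$ with
\[
I/6\preceq\sum_iz_iz_i^T\preceq6I,
\]
such that every subset of size at least $(1-\delta)r$ has a Gram matrix with smallest eigenvalue at most $\delta^2$.

The argument uses concentration of spectral statistics, as in \citet{GZ00}. Let $\Omega$ be an $r\times2r$ matrix with independent $N(0,1/r)$ elements. Put $q=\lceil(1-\delta)r\rceil$, and choose $t$ with $1-(1-\delta)^{1/2}<t<\delta$. For a fixed set of $q$ columns with singular values $s_1,\ldots,s_q$, let $\phi=\sum_j\max(t-s_j,0)$.

By the Marchenko--Pastur law, a positive limiting proportion of the $s_j$ lies below any number greater than $1-(1-\delta)^{1/2}$. Hence $E\phi\geq cr$ for some $c>0$ and all large $r$. The vector of singular values is $1$-Lipschitz in the Frobenius norm. So $\phi$ has Lipschitz constant at most $(q/r)^{1/2}\leq1$ as a function of the standard normal elements of $r^{1/2}\Omega$. Gaussian concentration gives $\mathrm{pr}(\phi=0)\leq\exp(-c^2r^2/2)$.

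There are at most $4^r$ sets of columns. With probability tending to one, every set of $q$ columns therefore has a singular value below $t$, and by interlacing so does every larger set. In probability, the column norms tend to one uniformly and the extreme eigenvalues of $\Omega\Omega^T$ tend to $(2^{1/2}\pm1)^2\in(1/6,6)$. Normalizing the columns proves the claim.

\emph{The example.} Take $r$ large and divisible by $b$, and let $g\geq1$ be an integer. Let $K$ be block diagonal with two parts. The first is the Gram matrix of the $z_i$, each repeated $g$ times. It has rank $r$ and positive eigenvalues in $[g/6,6g]$. The second consists of $r/b$ diagonal blocks of order $b$, each with unit diagonal and all other elements $1/2$. It has rank $r$ and eigenvalues $1/2$ and $(b+1)/2$.

Suppose that $S$ has $m_1$ and $m_2$ knots in the two parts. The corresponding blocks of $Q_S$ have ranks at most $m_1$ and $m_2$. By Weyl's inequality, the first block of $K-Q_S$ has at least $r-m_1$ eigenvalues that are at least $g/6$. The second has at least $r-m_2$ eigenvalues that are at least $1/2$.

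If $m_2\geq r/2$, some block of order $b$ contains at least $b/2$ knots, so $\lambda_{\max}(K_S)\geq b/4$. If $m_1\geq(1-\delta)r$, then either a vector is repeated or the claim applies, so $\lambda_{\min}(K_S)\leq\delta^2$. When both conditions hold,
\begin{equation}
\label{lower}
\cond(K_S)\geq b/(4\delta^2).
\end{equation}

(a) Take $g=1$ and $\delta=54\epsilon$. Then $n=3r$, $m=2r$ and $b+1\leq\kappa_m\leq3(b+1)$. An error in trace of at most $9\epsilon r$ forces $r-m_1\leq54\epsilon r$ and $r-m_2\leq18\epsilon r\leq r/2$. Apply \eqref{lower} with $b\geq\kappa_m/4$.

(b) Take $g=b$, $\delta=b^{-p}$ and $\sigma^2=1/(12\gamma)$. Then $b/2\leq\lambda_1\leq6b$, which gives the stated range for $\kappa$. Since $d\leq2r$, the hypothesis implies $\|K-Q_S\|_{(p)}^p\leq2r/12^p$. Hence $r-m_1\leq2r/(2b)^p\leq\delta r$ and $r-m_2\leq2r/6^p\leq r/2$. By \eqref{lower}, $\cond(K_S)\geq b^{2p+1}/4$.

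(c) Use the same $g$ and $\sigma^2$. A spectral error of at most $1/12$ forces $m_1,m_2\geq r$. Thus \eqref{lower} applies, and $\delta$ can be chosen as small as we wish. \qed

\subsection*{Proof of Corollary \ref{risk}}

Put $B=\sigma^2(Q_S+\sigma^2I)^{-1}$, so that $0\preceq B\preceq I$. The fit is $(I-B)Y$, and its risk is
\[
\tr(BKB)+\sigma^2\tr\{(I-B)^2\}
=\tr\{B(K-Q_S)B\}+\sigma^2\tr\{Q_S(Q_S+\sigma^2I)^{-1}\}.
\]
Since $Q_S\preceq K$, this is at most $\tr(K-Q_S)+\sigma^2d$. The first assertion follows from Theorem \ref{th2} with $p=1$.

For the second, let $\Pi$ be the projection onto the column space of $K_{\cdot,S}$. Any estimator with values in that space has risk at least $\tr\{(I-\Pi)K\}$. In the example, $\Pi$ is block diagonal with ranks at most $m_1$ and $m_2$. The risk is therefore at least $(r-m_1)b/6$ and at least $(r-m_2)/2$. These are the two inequalities used to prove Theorem \ref{th3}(b) with $p=1$, so the same conclusion follows. \qed

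\begin{thebibliography}{99}

\bibitem[Banerjee et~al.(2011)]{BDT11}
Banerjee, A., Dunson, D. and Tokdar, S. (2011). Efficient Gaussian process regression for large data sets. arXiv preprint. Published in \emph{Biometrika} 100 (2013).

\bibitem[Banerjee et~al.(2008)]{BG08}
Banerjee, S., Gelfand, A. E., Finley, A. O. and Sang, H. (2008). Gaussian predictive process models for large spatial data sets. \emph{J. R. Statist. Soc.} B 70.

\bibitem[Batson et~al.(2012)]{BSS12}
Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.

\bibitem[Bourgain and Tzafriri(1987)]{BT87}
Bourgain, J. and Tzafriri, L. (1987). Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57.

\bibitem[Burt et~al.(2020)]{BRW20}
Burt, D. R., Rasmussen, C. E. and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. \emph{J. Mach. Learn. Res.} 21.

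\bibitem[Cohen et~al.(2016)]{CNW16}
Cohen, M. B., Nelson, J. and Woodruff, D. P. (2016). Optimal approximate matrix product in terms of stable rank. In \emph{Proc. ICALP}.

\bibitem[Dolbeault et~al.(2023)]{DKU23}
Dolbeault, M., Krieg, D. and Ullrich, M. (2023). A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.} 63.

\bibitem[Epperly et~al.(2026)]{EKN26}
Epperly, E. N. W., Kressner, D. and Nakatsukasa, Y. (2026). Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.

\bibitem[Finley et~al.(2009)]{FB09}
Finley, A. O., Sang, H., Banerjee, S. and Gelfand, A. E. (2009). Improving the performance of predictive process modeling for large datasets. \emph{Comput. Statist. Data Anal.} 53.

\bibitem[Foster et~al.(2009)]{F09}
Foster, L. et al. (2009). Stable and efficient Gaussian process calculations. \emph{J. Mach. Learn. Res.} 10.

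\bibitem[Goreinov et~al.(1997)]{GTZ97}
Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997). A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.} 261.

\bibitem[Gu and Miranian(2004)]{GM04}
Gu, M. and Miranian, L. (2004). Strong rank revealing Cholesky factorization. \emph{Electron. Trans. Numer. Anal.} 17.

\bibitem[Guionnet and Zeitouni(2000)]{GZ00}
Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. \emph{Electron. Commun. Probab.} 5.

\bibitem[Guruswami and Sinop(2012)]{GS12}
Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In \emph{Proc. SODA}.

\bibitem[Kyng et~al.(2020)]{KLS20}
Kyng, R., Luh, K. and Song, Z. (2020). Four deviations suffice for rank 1 matrices. \emph{Adv. Math.} 375.

\bibitem[Marcus et~al.(2015)]{MSS15}
Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. Math.} 182.

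\bibitem[Neumayer and Ullrich(2026)]{NU26}
Neumayer, S. and Ullrich, T. (2026). A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556.

\bibitem[Nitzan et~al.(2016)]{NOU16}
Nitzan, S., Olevskii, A. and Ulanovskii, A. (2016). Exponential frames on unbounded sets. \emph{Proc. Amer. Math. Soc.} 144.

\bibitem[Schaback(1995)]{S95}
Schaback, R. (1995). Error estimates and condition numbers for radial basis function interpolation. \emph{Adv. Comput. Math.} 3.

\bibitem[Spielman and Srivastava(2012)]{SS12}
Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.} 190.

\bibitem[Terenin et~al.(2024)]{T24}
Terenin, A., Burt, D. R., Artemev, A., Flaxman, S., van der Wilk, M., Rasmussen, C. E. and Ge, H. (2024). Numerically stable sparse Gaussian processes via minimum separation using cover trees. \emph{J. Mach. Learn. Res.} 25.

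\bibitem[Wendland(2005)]{W05}
Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Youssef(2014)]{Y14}
Youssef, P. (2014). A note on column subset selection. \emph{Int. Math. Res. Not.} 2014.

\end{thebibliography}
\end{document}
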